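# Binary Phase Retrieval under Worst-Case Noise: Separation, Oversampling and Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Lou, Marchesini and Zeng showed that the autocorrelation of a binary signal of length $N$ can be recovered from its Fourier magnitudes when every error is below $1/(8N)$. This paper determines how far such worst-case guarantees can be improved. For the classic Fourier transform and $N\ge4$, errors below $1/\sqrt N$ can be corrected, and a construction with quartic Gauss sums shows that the constant $1$ is optimal along an infinite sequence of lengths. We then prove that oversampling gains at most a polylogarithmic factor: for every large $k$, two binary signals with $k$ ones have different Fourier magnitudes that agree to within $(\log k)^{O(1)}/\sqrt k$ at all real frequencies. For every large $N$, noise of size $(\log N)^{O(1)}/\sqrt N$ can even confuse two binary signals that are each uniquely determined by exact data and are almost disjoint under every shift and reflection. Finally, we show that the rounding scheme of Wong et al. tolerates errors of size $1/(5\sqrt k)$ at every oversampling rate, which is nearly optimal for signals of density at most one half.

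## 1. Introduction

Diffraction experiments record the magnitude of a Fourier transform and lose its phase. The task of reconstructing a signal from such data is known as *phase retrieval*; see [1] for a survey. In one dimension the data rarely determine a general signal, so prior knowledge is needed. A simple prior, which models magnetic domains and configurations of identical atoms, is that the signal is binary.

Without noise, the magnitudes of a binary signal carry the same information as the multiset of differences of its support. The resulting ambiguities, called homometric sets, were studied in [2, 3], and uniqueness conditions were given in [4]. Wong, Lou, Marchesini and Zeng [5] proved that relaxing $\{0,1\}^N$ to $[0,1]^N$ introduces no new solutions. They also proposed to remove noise by rounding the autocorrelation. For a signal with $k$ ones, they proved that rounding succeeds when each error is below $1/(8k)$, and hence below $1/(8N)$. They tested an oversampled version numerically and left its analysis open.

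Other work on noise concerns random signals or supports. Elser and Eisebitt [6] studied photon noise through channel capacity and simulations. Elser [7] asked how much noise a binary sequence can tolerate. He analyzed the effect of one flipped bit on a random sequence, and gave heuristic estimates for more flips. Recently, Zhang and Zhang [8] proved Lipschitz stability estimates on random supports of size up to order $\sqrt N$. We are not aware of earlier work that determines the worst-case tolerance.

This paper addresses the worst case. Parseval's identity easily improves $1/k$ to $1/\sqrt k$, and the main work is to show that this is essentially the limit. Doing so requires two binary polynomials whose moduli are *almost, but not exactly,* equal. Their moduli are typically far larger than one, while their difference must tend to zero uniformly. The constructions of flat and ultraflat polynomials [9, 10] control the modulus of one polynomial with a much larger absolute error, and we do not use them.

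We make three contributions. (1) For the classic Fourier transform and $N\ge4$, distinct magnitude vectors of binary signals are at least $2/\sqrt N$ apart, and the constant $2$ cannot be increased (Proposition 3.1 and Theorem 3.3). (2) For large $k$ and $N\ge2k$, the separation at weight $k$ is $k^{-1/2}$ up to a polylogarithmic factor, whatever the number of samples (Theorem 4.1 and Corollary 4.2). At noise level $(\log N)^{O(1)}/\sqrt N$, even approximate recovery fails for some signals that have no non-trivial ambiguity (Theorem 4.3). (3) We analyze the rounding scheme of [5] for all oversampling rates and show that its tolerance is nearly optimal when $N\geq 2k$ (Proposition 5.1 and Corollary 5.2).

Section 2 fixes the notation and the noise model. Section 3 treats the classic Fourier transform, and Section 4 treats oversampling. Section 5 returns to denoising, and Section 6 lists two open questions. The proofs are collected in the appendices.

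## 2. Preliminaries

### 2.1. Notations

- We write $e(t)=e^{2\pi it}$, and $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. The symbol $\log$ denotes the natural logarithm.
- The *weight* $\|\boldsymbol x\|_0$ of $\boldsymbol x\in\{0,1\}^N$ is its number of ones. Its $Z$-transform is $X(z)=\sum_{n=0}^{N-1}x_nz^n$.
- For $M\ge N$, we set $(\mathcal F_M\boldsymbol x)_\xi=X(e(-\xi/M))$, where $0\le\xi<M$. The case $M=N$ is the *classic* transform $\mathcal F$, and $M>N$ is *oversampling*.
- $\mathrm{Aut}_M(\boldsymbol x)$ is the periodic autocorrelation of $\boldsymbol x$ padded with zeros to length $M$. It is the inverse $M$-point transform of $|\mathcal F_M\boldsymbol x|^2$, so it determines $|\mathcal F_M\boldsymbol x|$ and conversely.
- The *trivial ambiguities* are the cyclic shifts and reflections of the padded signal.
- A *binary polynomial* is a Laurent polynomial with coefficients in $\{0,1\}$. We write $f^*$ for $f$ with all variables inverted. If $f$ has real coefficients, then $f^*=\bar f$ on the unit circle or torus.

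### 2.2. Noise Model

As in [5], we observe $\tilde{\boldsymbol b}=|\mathcal F_M\boldsymbol x|+\boldsymbol\eta$. The most that we can always hope to recover is the autocorrelation. For $1\le k\le N$, define the *separation*

$$
\Delta(N,M,k)=\min\Big\{\big\||\mathcal F_M\boldsymbol x|-|\mathcal F_M\boldsymbol y|\big\|_\infty:\ \boldsymbol x,\boldsymbol y\in\{0,1\}^N,\ \|\boldsymbol x\|_0=k,\ |\mathcal F_M\boldsymbol x|\ne|\mathcal F_M\boldsymbol y|\Big\},
$$

and let $\Delta(N)=\min_k\Delta(N,N,k)$.

The worst-case noise tolerance is exactly half of the separation. If $\|\boldsymbol\eta\|_\infty<\Delta/2$, then every binary signal that best fits $\tilde{\boldsymbol b}$ in the maximum norm has the correct autocorrelation. If errors of size $\Delta/2$ are allowed, then the midpoint of a closest pair of magnitude vectors is consistent with two different autocorrelations, and no method can distinguish them.

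## 3. Separation of Fourier Magnitudes

We start with the lower bound, which uses only integrality and Parseval's identity.

**Proposition 3.1.** *Let $M\ge N$, and let $\boldsymbol x,\boldsymbol y\in\{0,1\}^N$ have weight $k$. If $|\mathcal F_M\boldsymbol x|\ne|\mathcal F_M\boldsymbol y|$, then*

$$
\big\||\mathcal F_M\boldsymbol x|-|\mathcal F_M\boldsymbol y|\big\|_\infty\ge\frac1{\sqrt{k(1-k/M)}}.
$$

*Consequently $\Delta(N,M,k)\ge1/\sqrt k$, and $\Delta(N)\ge2/\sqrt N$ for $N\ge4$.*

Our examples are obtained by reflecting one point of a nearly symmetric signal. If $X=Z+U$ and $Y=Z+\bar U$ are complex numbers, then

$$
|X|^2-|Y|^2=4\operatorname{Im}Z\operatorname{Im}U. \tag{1}
$$

Since $|X|+|Y|$ is at least $2|\operatorname{Im}U|$ and at least $2|\operatorname{Re}X|$, we get

$$
\big||X|-|Y|\big|\le2|\operatorname{Im}Z|\,\min\Big\{1,\frac{|\operatorname{Im}U|}{|\operatorname{Re}X|}\Big\}. \tag{2}
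$$

A symmetric part of the signal contributes nothing to (1), but it can make the denominator in (2) large.

**Remark 3.2.** Let $N>25$ be a prime with $N\equiv1\pmod4$. The nonzero quadratic residues form a symmetric set, whose transform is $(-1\pm\sqrt N)/2$ at nonzero frequencies. These sequences appear as hard instances in [7]. Choose non-residues $a,b$ with $a\ne\pm b$, and adjoin either $\{a,b\}$ or $\{a,-b\}$. Then (1) and (2) give $\Delta(N)\le4/(\sqrt N-5)$.

This already fixes the order of $\Delta(N)$ at these primes. To match the constant, the spectral energy must be concentrated on the frequencies where the two magnitudes differ, in the right proportions. A quartic character achieves this.

**Theorem 3.3.** *There are infinitely many primes $q$ along which $\Delta(8q)=(2+o(1))/\sqrt{8q}$. Hence*

$$
\liminf_{N\to\infty}\sqrt N\,\Delta(N)=2.
$$

Thus the tolerance $1/(8N)$ of [5, Corollary 5.3] can be raised to $1/\sqrt N$ by a suitable decoder. For no $c>1$ can any decoder tolerate $c/\sqrt N$ for all large $N$.

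## 4. Oversampling

The examples of Section 3 depend on the sampling grid. Their real parts can change sign between samples. At a zero of $\operatorname{Re}X$, the gap between the two magnitudes is $2\min\{|\operatorname{Im}Z|,|\operatorname{Im}U|\}$, which need not be small. One might therefore expect oversampling to improve the tolerance substantially. The next theorem rules this out.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every sufficiently large $k$, there are $\boldsymbol x,\boldsymbol y\in\{0,1\}^{2k}$ of weight $k$ such that:*

1. *$\displaystyle\max_{|z|=1}\big||X(z)|-|Y(z)|\big|\le(\log k)^C/\sqrt k$;*
2. *$|\mathcal F_M\boldsymbol x|\ne|\mathcal F_M\boldsymbol y|$ for every $M\ge2k$;*
3. *$\boldsymbol x$ and $\boldsymbol y$ differ in exactly two entries.*

Padding with zeros and applying Proposition 3.1 gives the following.

**Corollary 4.2.** *For all sufficiently large $k$ and all $M\ge N\ge2k$,*

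$$
\frac1{\sqrt k}\le\Delta(N,M,k)\le\frac{(\log k)^C}{\sqrt k}.
$$

The proof does not remove the sign changes of the real part. Instead, it confines them to a small set that is nearly periodic, and builds a polynomial with few terms that is tiny on this set. That polynomial supplies $\operatorname{Im}Z$ in (2).

The difficulty is to confine the sign changes with binary coefficients. Ordinary random rounding produces an error as large as the function being rounded. We therefore round blocks of coefficients together, using blocks whose transforms add coherently at most frequencies (Lemma B.2). This resembles noise shaping in quantization.

### 4.1. Uniqueness without Stability

The signals in Theorem 4.1 are close to each other, so approximate recovery might still seem possible. Of course, exact ambiguities obstruct approximate recovery for some signals. We show that it also fails for signals that have none.

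**Theorem 4.3.** *There is an absolute constant $C'$ with the following property. For every sufficiently large $N$, there are $\boldsymbol x,\boldsymbol y\in\{0,1\}^N$ of equal weight $k\ge N/(\log N)^3$ such that*

$$
\max_{|z|=1}\big||X(z)|-|Y(z)|\big|\le\frac{(\log N)^{C'}}{\sqrt N},
$$

*and, for every $M\ge N$:*

1. *each of $\boldsymbol x$ and $\boldsymbol y$ is determined among binary signals by its exact $M$-point Fourier magnitudes, up to trivial ambiguities;*
2. *every trivial ambiguity of $\boldsymbol y$ shares at most $2k/\log\log N$ ones with $\boldsymbol x$.*

Let $\operatorname{dist}$ be the Euclidean distance between padded signals, minimized over trivial ambiguities.

**Corollary 4.4.** *Let $N$ be sufficiently large, let $M\ge N$, and let $\Phi:\mathbb R^M\to\mathbb R^N$ be any map. For one of the two signals in Theorem 4.3, say $\boldsymbol x$, there is noise with $\|\boldsymbol\eta\|_\infty\le(\log N)^{C'}/\sqrt N$ such that*

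$$
\operatorname{dist}\big(\Phi(|\mathcal F_M\boldsymbol x|+\boldsymbol\eta),\boldsymbol x\big)^2\ge\Big(\frac12-\frac1{\log\log N}\Big)\|\boldsymbol x\|_2^2.
$$

## 5. Denoising

The rounding scheme of [5] applies the inverse transform to the squared data and rounds each entry to the nearest integer. For $M\ge2N-1$, its least-squares regression step is the same inverse transform restricted to lags $|j|<N$, by orthogonality. The following bound covers both cases.

**Proposition 5.1.** *Let $M\ge N$, and let $\boldsymbol x\in\{0,1\}^N$ have weight $k\ge1$. If $\|\boldsymbol\eta\|_2/\sqrt M\le1/(5\sqrt k)$, and in particular if $\|\boldsymbol\eta\|_\infty\le1/(5\sqrt k)$, then rounding returns $\mathrm{Aut}_M(\boldsymbol x)$ exactly.*

After this step the data are exact. By [5, Section 4], every global minimizer of the box-constrained problem is then a binary signal with the correct magnitudes. We make no claim about the cost of finding one.

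As in [5], put $\mathrm{SNR}_{\rm dB}=10\log_{10}(\|\boldsymbol x\|_2^2/\|\boldsymbol\eta\|_2^2)$. The sufficient condition given there, for $M=N$, is about $30\log_{10}k+18$ dB.

**Corollary 5.2.** *In the setting of Proposition 5.1, rounding succeeds whenever*

$$
\mathrm{SNR}_{\rm dB}\ge20\log_{10}k-10\log_{10}M+14.
$$

*Conversely, let $k$ be sufficiently large and $M\ge N\ge2k$. Then no method recovers $\mathrm{Aut}_M(\boldsymbol x)$ for all signals of weight $k$ and all noise with*

$$
\mathrm{SNR}_{\rm dB}\ge20\log_{10}k-10\log_{10}M-20C\log_{10}\log k.
$$

## 6. Conclusions

We found the best constant in the worst-case noise tolerance $1/\sqrt N$ for classic binary phase retrieval. For signals of large weight $k\le N/2$, we showed that the tolerance is $k^{-1/2}$ up to a polylogarithmic factor at every oversampling rate, and that rounding attains this order. These results concern adversarial noise and specially constructed signals; typical signals may tolerate much more.

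Two questions remain. We do not know whether the logarithmic factor in Theorem 4.1 is necessary, and we have not optimized its exponent. We also do not know whether $\sqrt N\Delta(N)$ tends to $2$ along all integers.

## Appendix A. Proof of Proposition 3.1 and Theorem 3.3

*Proof of Proposition 3.1.* Put $\boldsymbol b=|\mathcal F_M\boldsymbol x|$, $\boldsymbol b'=|\mathcal F_M\boldsymbol y|$ and $\delta=\|\boldsymbol b-\boldsymbol b'\|_\infty$. The vector $\boldsymbol c=\mathrm{Aut}_M(\boldsymbol x)-\mathrm{Aut}_M(\boldsymbol y)$ is nonzero and integral, and satisfies

$$
c_0=0,\qquad c_{-j}=c_j,\qquad\sum_jc_j=0.
$$

If $M$ is even and $c_{M/2}\ne0$, these relations show that $c_{M/2}$ is even. Otherwise $\boldsymbol c$ has a pair of positive entries and a pair of negative entries. In both cases $\|\boldsymbol c\|_2^2\ge4$. As $b_0=b'_0=k$, Parseval's identity gives

$$
4\le\frac1M\sum_{\xi\ne0}(b_\xi^2-b_\xi'^2)^2\le\frac{2\delta^2}M\sum_{\xi\ne0}(b_\xi^2+b_\xi'^2)=4\delta^2\Big(k-\frac{k^2}M\Big).
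$$

Signals of different weights have magnitudes differing by at least $1$ at frequency zero. The remaining claims follow from this and $k(1-k/N)\le N/4$. ∎

For Theorem 3.3 we use three classical facts.

- **Gauss sums** [11]. For a primitive character $\psi$ modulo $m$, put $\tau(\psi)=\sum_n\psi(n)e(n/m)$. Then $\sum_n\psi(n)e(n\xi/m)=\bar\psi(\xi)\tau(\psi)$ for every integer $\xi$. If $\lambda,\chi$ have coprime moduli $m,q$, then $\tau(\lambda\chi)=\lambda(q)\chi(m)\tau(\lambda)\tau(\chi)$. If $\chi$ has order four modulo a prime $q\equiv1\pmod4$, then $\tau(\chi)^4=qJ^2$, where the Jacobi sum $J=J(\chi,\chi)\in\mathbb Z[i]$ has $|J|^2=q$.
- **Hecke's theorem** [12]. The arguments of Gaussian primes are equidistributed. In particular, there is a sequence of primes $q=a^2+b^2\to\infty$ with $a/b\to1$.
- **Bernstein's inequality** [13]. A sum of independent centered variables, each bounded by $\beta$ and with total variance $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2\beta t/3))$.

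*Proof of Theorem 3.3.* Let $q$ run through the sequence in Hecke's theorem, and put $N=8q$. Label position $j$ by the odd residue $n=2j+1$ modulo $16q$. For a function $f$ on these residues, write

$$
\hat f(\xi)=\sum_nf(n)e(n\xi/16q),\qquad0\le\xi<N.
$$

For real $f$, the numbers $|\hat f(\xi)|$ are its classic Fourier magnitudes.

**Step 1: a symmetric sequence with flat odd spectrum.** Let $\chi$ have order four modulo $q$. By uniqueness of the representation of $q$ as a sum of two squares, $J^2/q=\pm i+o(1)$. Replacing $\chi$ by $\bar\chi$ if necessary, we may assume $J^2/q\to i$.

Define $\lambda$ modulo $16$ by $\lambda(5)=i$ and $\lambda(-1)=\chi(-1)$. It is primitive because $\lambda(9)=-1$. Since $5^j\equiv1+4j\pmod{16}$ for $0\le j\le3$, direct summation gives $\tau(\lambda)=4\lambda(-1)e(-1/16)$. Therefore $\psi=\lambda\chi$ is even and primitive modulo $16q$, and

$$
\Big(\frac{\tau(\psi)}{4\sqrt q}\Big)^4=-i\,\frac{J^2}q\longrightarrow1. \tag{3}
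$$

Set $s(n)=\operatorname{Re}((1+i)\psi(n))$. This even function equals $\pm1$ when $q\nmid n$, and vanishes at the eight odd multiples of $q$. Because $\psi$ is even,

$$
\hat s(\xi)=\operatorname{Re}\big((1+i)\bar\psi(\xi)\tau(\psi)\big).
$$

By (3), $|\hat s(\xi)|=(4+o(1))\sqrt q$ uniformly over odd $\xi$ with $q\nmid\xi$. At the four odd multiples of $q$ in $[0,N)$, we have $\hat s(\xi)=0$.

**Step 2: the four exceptional frequencies.** Let $t(n)=1$ for $n\equiv\pm1,\pm3\pmod{16}$, and $t(n)=-1$ for the other odd residues. Then $\hat t(\xi)=0$ unless $q\mid\xi$. For odd $m$,

$$
|\hat t(mq)|=8q\,|\cos(\pi m/4)\cos(\pi m/8)|\ge2q.
$$

Independently for each pair $\{n,-n\}$ with $q\nmid n$, replace $s$ by $t$ on that pair with probability $\rho=q^{-1/4}$. Call the result $s'$. Then

$$
\mathbb E\,\hat s'=(1-\rho)\hat s+\rho\hat t+O(1).
$$

At each frequency, the centered contributions of the pairs are real, are bounded by $4$, and have total variance at most $64q^{3/4}$. Bernstein's inequality and a union bound give an outcome with $|\hat s'-\mathbb E\hat s'|\le q^{2/5}$ at all $N$ frequencies. For this outcome, $|\hat s'(\xi)|\ge(4-o(1))\sqrt q$ for every odd $\xi$.

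The set $P=\{n:s'(n)=1\}$ is symmetric and contains no multiple of $q$. For $0<\xi<N$, we have $\hat{\mathbf 1}_P(\xi)=\hat s'(\xi)/2+O(1)$. Hence

$$
|\hat{\mathbf 1}_P(\xi)|\ge(2-o(1))\sqrt q\qquad(\xi\text{ odd}). \tag{4}
$$

**Step 3: the pair.** Let $\boldsymbol x$ and $\boldsymbol y$ have supports $P\cup\{q,7q,3q\}$ and $P\cup\{q,7q,-3q\}$. By (1),

$$
|\hat x(\xi)|^2-|\hat y(\xi)|^2=4\Big(\sin\frac{\pi\xi}8+\sin\frac{7\pi\xi}8\Big)\sin\frac{3\pi\xi}8=4\sin\frac{\pi\xi}2\sin\frac{3\pi\xi}4.
$$

This is $0$ for even $\xi$ and $\pm2\sqrt2$ for odd $\xi$. The magnitude vectors are therefore different, and (4) yields

$$
\Delta(N)\le\frac{2\sqrt2}{(4-o(1))\sqrt q}=\frac{2+o(1)}{\sqrt N}.
$$

Proposition 3.1 gives the reverse inequality. ∎

## Appendix B. Proof of Theorem 4.1

We need three lemmas and the bounded differences inequality [13]. It states that if $F$ is a function of independent variables, and changing the $i$-th variable changes $F$ by at most $c_i$, then

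$$
\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\Big(-2t^2\Big/\sum_ic_i^2\Big). \tag{5}
$$

The first lemma gives a large real function with small coefficients, whose sign changes lie near a grid.

**Lemma B.1.** *Let $p\equiv1\pmod4$ be prime, let $L\ge8$ be an integer, and put $\varepsilon=2/L$. There is a real-valued function $G(\theta)=\sum_{|n|<Lp}g_ne(n\theta)$, with $g_n\in[-1,1]$, such that*

$$
|G(\theta)|\ge\sqrt p/4\qquad\text{whenever }\|p\theta-\tfrac12\|_{\mathbb T}>\varepsilon.
$$

*Proof.* On the arc of length $1/p$ centered at $j/p$, let $f$ equal the Legendre symbol $(j/p)$, using the value $1$ for $j=0$. Then $f$ is real and even almost everywhere. By the quadratic Gauss sum, its Fourier coefficients have modulus at most $(1+\sqrt p)/p\le2/\sqrt p$.

Let $G=(\sqrt p/2)\,f*F$, where

$$
F(t)=\frac{\sin^2(\pi Lpt)}{Lp\sin^2(\pi t)}\le\frac1{4Lp\|t\|_{\mathbb T}^2}
$$

is the Fejér kernel. The coefficient bound follows. The mass of $F$ outside $[-\varepsilon/p,\varepsilon/p]$ is at most $1/(2L\varepsilon)=1/4$. Under the stated condition, $f$ is constant within distance $\varepsilon/p$ of $\theta$. Thus $|(f*F)(\theta)|\ge1/2$. ∎

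The second lemma provides the blocks used for rounding. The quantity $W$ will multiply the signal, while $\sqrt S$ will multiply the rounding error.

**Lemma B.2.** *There is an absolute integer $C_0\geq 1$ with the following property. Given $0<\varepsilon\le1/2$, put $H=\varepsilon^{-C_0}$. There are binary polynomials $V_h$ with pairwise disjoint supports in $[1,H]$, and signs $\sigma_h$, such that*

$$
S(\phi)=\sum_h|V_h(e(\phi))|^2,\qquad W(\phi)=\operatorname{Re}\sum_h\sigma_hV_h(e(\phi))
$$

*satisfy $S\ge1$ everywhere and $\sqrt S\le\varepsilon|W|$ outside a set $E_0\subset\mathbb R/\mathbb Z$. The set $E_0$ is a union of at most $H$ arcs of total length at most $\varepsilon$.*

*Proof.* Write $w=e(\phi)$, and put $P_0=1+w+w^2$, $P_1=w^3$ and $Q=P_0-P_1$. On the circle,

$$
S_0:=|P_0|^2+|P_1|^2=4+4\cos2\pi\phi+2\cos4\pi\phi\ge1,
$$

$$
|Q|^2=4+2\cos2\pi\phi-2\cos6\pi\phi>0.
$$

Since $Q(1.8)>0>Q(2)$, Jensen's formula gives $\int_0^1\log|Q|^2\ge\log3.24$. On the other hand, $\int_0^1\log|1-w/2|=0$. Concavity of the logarithm therefore gives

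$$
\int_0^1\log S_0\le\log\int_0^1S_0\,|1-w/2|^2=\log3.
$$

Hence $f=\log(S_0/|Q|^2)$ is a smooth periodic function with negative mean.

Consider $F_s(\phi)=\sum_{l=0}^{s-1}f(4^l\phi)$, with $\phi$ uniform on $[0,1]$. This is a function of $s+1$ independent variables: the first $s$ base-four digits of $\phi$, and the remaining tail. Changing the $j$-th digit affects only the terms with $l<j$, and moves their arguments by at most $4^{l-j+1}$. Changing the tail moves the $l$-th argument by at most $4^{l-s}$. Each change therefore alters $F_s$ by at most $2\|f'\|_\infty$. By (5), there is an absolute $c>0$ such that

$$
\operatorname{meas}\{F_s>-cs\}\le2e^{-cs}. \tag{6}
$$

Choose the least $s$ with $e^{-cs}\le\varepsilon^4/64$. Put $m=C_14^s$, where $C_1$ is a large absolute integer. For $h\in\{0,1\}^s$, define

$$
V_h(w)=w^m\prod_{l=0}^{s-1}P_{h_l}(w^{4^l}),\qquad\sigma_h=(-1)^{h_0+\dots+h_{s-1}}.
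$$

These polynomials are binary and have disjoint supports, by uniqueness of base-four expansions. Moreover,

$$
S(\phi)=\prod_lS_0(4^l\phi)\ge1,\qquad\Psi:=\sum_h\sigma_hV_h=w^m\prod_lQ(w^{4^l}),\qquad S=e^{F_s}|\Psi|^2.
$$

As $Q$ has no zero on the circle, a continuous argument $\alpha(\phi)$ of $\Psi$ has derivative $2\pi m+O(4^s)$. We fix $C_1$ so that this derivative lies in $[\pi m,3\pi m]$. The range of $\alpha$ on $[0,1]$ is then covered by $3m$ intervals of length $\pi$. In each of them, the set where $|\cos\alpha|<\varepsilon/8$ has length at most $\pi\varepsilon/8$. Consequently,

$$
\operatorname{meas}\{|W|<\varepsilon|\Psi|/8\}\le\varepsilon/2.
$$

Outside this set and the set in (6), we have $\sqrt S\le\varepsilon^2|\Psi|/8\le\varepsilon|W|$.

Thus $E_0=\{S>\varepsilon^2W^2\}$ has measure at most $\varepsilon$. It is the positivity set of a trigonometric polynomial of degree $O(4^s)$, so it consists of $O(4^s)$ arcs. The supports lie in $[1,m+4^s]$. Since $s=O(\log(1/\varepsilon))$, a large enough $C_0$ bounds both quantities by $H$. ∎

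The third lemma gives a short polynomial that is tiny on a small set. Its proof is the classical pigeonhole method for polynomials with coefficients in $\{-1,0,1\}$; see [14, 15].

**Lemma B.3.** *Let $\ell$ be a sufficiently large integer, let $B$ be a positive integer, and suppose $d=B\ell^3\le e^\ell/3$. Let $E\subset\mathbb R/\mathbb Z$ be a union of at most $B$ arcs of total length at most $3\ell^{-3}$. Then some nonzero polynomial $a_0$ of degree less than $d$, with coefficients in $\{-1,0,1\}$, satisfies $|a_0(e(t))|\le e^{-\ell}$ for all $t\in E$.*

*Proof.* Cover $E$ by at most $4B$ arcs $[t_i,t_i+1/d]$. For $P=\sum_{j=0}^{d-1}P_jw^j$, put

$$
\mu_{i,r}(P)=\sum_jP_j\,e(jt_i)\,(j/d)^r.
$$

For each of the $2^d$ binary choices of $P$, record the real and imaginary parts of these numbers for $0\le r<\ell$, in cells of length $e^{-2\ell}$. The number of possible records is at most

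$$
(2de^{2\ell}+1)^{8B\ell}\le e^{24B\ell^2}<2^d.
$$

Let $a_0$ be the difference of two distinct polynomials with the same record. For $0\le u\le1$,

$$
|a_0(e(t_i+u/d))|=\Big|\sum_{r\ge0}\frac{(2\pi iu)^r}{r!}\mu_{i,r}(a_0)\Big|\le\sqrt2\,e^{2\pi-2\ell}+d\sum_{r\ge\ell}\frac{(2\pi)^r}{r!}.
$$

The right side is at most $e^{-\ell}$ when $\ell$ is large. ∎

*Proof of Theorem 4.1.* Put

$$
\ell=\lceil\log k\rceil,\quad\varepsilon=\ell^{-3},\quad L=2\ell^3,\quad H=\varepsilon^{-C_0},\quad B=3LH,\quad d=B\ell^3.
$$

The integers $L,H,B,d$ are all at most $\ell^{O(1)}$. By the prime number theorem in progressions, there is a prime $p\equiv1\pmod4$ with $k/(40d)\le p\le k/(20d)$. Put $K=pd$, so that $K\le k/20$.

Take $G$ from Lemma B.1, and $V_h,\sigma_h,S,W,E_0$ from Lemma B.2. The set

$$
E=\{t:\|t-\tfrac12\|_{\mathbb T}\le\varepsilon\}\cup\{t:2Lt\in E_0\}
$$

is a union of at most $B$ arcs of total length at most $3\varepsilon$. Let $a_0$ be given by Lemma B.3 for this set. Below, $z=e(\theta)$, and $S,W$ are evaluated at $2Lp\theta$.

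**Step 1: a large symmetric part.** For $|n|<Lp$ and each $h$, take independent variables $\zeta_{n,h}\in\{0,1\}$ with means $(1+\sigma_hg_n)/2$. Define

$$
T(z)=\sum_{n,h}\zeta_{n,h}\,z^nV_h(z^{2Lp}).
$$

All exponents in this sum are distinct and lie in $[1,K]$, so $T$ is binary. Let $D(\theta)=\sum_{|n|<Lp}z^n$, which is real and satisfies $|D|\le1/(2\|\theta\|_{\mathbb T})$. Then

$$
T+T^*=GW+D\operatorname{Re}\sum_hV_h(z^{2Lp})+\mathcal E(\theta), \tag{7}
$$

where $\mathcal E=\sum_{n,h}(\zeta_{n,h}-\mathbb E\zeta_{n,h})\,2\operatorname{Re}(z^nV_h(z^{2Lp}))$.

We control $\mathcal E$ by the usual Salem–Zygmund argument [16]. For fixed $\theta$, inequality (5) applies with $\sum c_i^2\le8LpS$, and gives

$$
\mathbb P\big(|\mathcal E(\theta)|\ge4\sqrt{\ell LpS}\big)\le2e^{-4\ell}\le2k^{-4}.
$$

Fix an outcome for which none of these events occurs at the points $\theta=j/k^3$. Both $\mathcal E$ and $\sqrt S$ are $2\pi k^2$-Lipschitz in $\theta$, since each involves at most $k$ monomials, of degree at most $k$ and with coefficients at most $1$ in modulus. Using $S\ge1$, we obtain

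$$
|\mathcal E(\theta)|\le5\sqrt{\ell LpS}\qquad\text{for all }\theta.
$$

Suppose now that

$$
p\theta\notin E\quad\text{and}\quad\|\theta\|_{\mathbb T}>H/\sqrt p. \tag{8}
$$

Then $|G|\ge\sqrt p/4$ and $|W|\ge\ell^3\sqrt S\ge\ell^3$. The error therefore satisfies $|\mathcal E|\le5\sqrt2\,\ell^{-1}\sqrt p\,|W|$. The middle term of (7) has modulus at most $H/(2\|\theta\|_{\mathbb T})\le\sqrt p/2$. For large $k$, we conclude that

$$
|T+T^*|\ge\ell^3\sqrt p/5\qquad\text{under (8)}. \tag{9}
$$

**Step 2: the pair.** The polynomial $a(z)=(1-z)a_0(z^p)$ is nonzero. It has degree less than $K$ and at most $2d$ nonzero coefficients, all equal to $\pm1$. Write $a=a_+-a_-$, where $a_\pm$ are binary with disjoint supports. Set

$$
A=z^{K+1}a_++(z^{K+1}a_-)^*,\qquad U=z^{3K}.
$$

Then $A$ is binary, and its exponents have absolute values in $[K+1,2K]$. Also $A\ne A^*$, and

$$
|\operatorname{Im}A|=|\operatorname{Im}(z^{K+1}a)|\le|a|.
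$$

The weight of $T+T^*+A+U$ is at most $3K+1<k$. Choose $0\le j\le k/2$ and $\kappa\in\{0,1\}$ so that adding

$$
R=\kappa+\sum_{3K<|n|\le3K+j}z^n
$$

makes the weight exactly $k$. Define

$$
X=T+T^*+R+A+U,\qquad Y=T+T^*+R+A+U^*.
$$

Both are binary of weight $k$, with exponents in $(-k,k)$. A common shift turns them into signals of length $2k$ that differ in exactly two entries. This proves part 3.

By (1),

$$
XX^*-YY^*=-(A-A^*)(U-U^*).
$$

This is a nonzero Laurent polynomial with exponents in $[-5K,5K]$. It has at most $10K<2k$ zeros on the circle, which proves part 2.

**Step 3: the uniform bound.** We apply (2) with $Z=T+T^*+R+A$, for which $\operatorname{Im}Z=\operatorname{Im}A$. There are three cases.

- If $p\theta\in E$, then $\big||X|-|Y|\big|\le2|a|\le4e^{-\ell}\le4/k$.
- If $\|\theta\|_{\mathbb T}\le H/\sqrt p$, the factor $1-z$ in $a$ gives $\big||X|-|Y|\big|\le2|a|\le4\pi Hd/\sqrt p$.
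- If (8) holds, then $|R|\le1+1/\|\theta\|_{\mathbb T}\le1+\sqrt p$ and $|A|+|U|\le2d+1$. By (9), $|\operatorname{Re}X|\ge\sqrt p$ for large $k$. Hence $\big||X|-|Y|\big|\le4d/\sqrt p$.

Since $p\ge k/(40d)$ and $H,d\le\ell^{O(1)}$, all three bounds are at most $(\log k)^C/\sqrt k$ for an absolute $C$. This proves part 1. ∎

## Appendix C. Proof of Theorem 4.3 and Corollary 4.4

The construction perturbs the classical ambiguity between $fg$ and $fg^*$ [2]. As in [4, 5], uniqueness comes from irreducibility. We use the matrices

$$
\mathbf H(f,g)=\begin{pmatrix}f&g\\g^*&f^*\end{pmatrix},
$$

familiar from nonlinear Fourier analysis [17]. They are closed under multiplication. For polynomials with real coefficients, their singular values on the torus are $|f|+|g|$ and $\big||f|-|g|\big|$.

*Proof of Theorem 4.3.* Put $r=\lceil\log\log N\rceil$ and $k_0=\lfloor N/(7\cdot16^r)\rfloor$. Since $\log16<3$, we have $k_0\ge N/(\log N)^3$ for large $N$. Let $X_0,Y_0$ be the pair of weight $k_0$ from Theorem 4.1, shifted so that their exponents lie in $[-k_0,k_0]$.

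**Step 1: a pair in several variables.** Introduce variables $u_1,\dots,u_r,v_1,\dots,v_r$, and write $u'=u_2+\dots+u_r$ and $v'=v_2+\dots+v_r$. Define $\tilde X,\tilde Y$ by

$$
\mathbf H(\tilde X,\tilde Y)=\mathbf H(u_1,u')\,\mathbf H(X_0,Y_0)\,\mathbf H(v_1,v'^*).
$$

Explicitly,

$$
\begin{aligned}
\tilde X&=u_1v_1X_0+u_1v'Y_0+u'v_1Y_0^*+u'v'X_0^*,\\
\tilde Y&=u_1v_1^*Y_0+u_1v'^*X_0+u'v_1^*X_0^*+u'v'^*Y_0^*.
\end{aligned}
$$

Both are binary of weight $k=r^2k_0$. The two outer matrices have operator norm at most $r$. Comparing least singular values, we get on the whole torus

$$
\big||\tilde X|-|\tilde Y|\big|\le r^2\,\frac{(\log k_0)^C}{\sqrt{k_0}}\le\frac{(\log N)^{C'}}{\sqrt N}. \tag{10}
$$

**Step 2: uniqueness in several variables.** Let $c$ be the greatest common divisor of $X_0,Y_0,X_0^*,Y_0^*$ in $\mathbb Q[z^{\pm1}]$, and write $\tilde X=cI$. By part 3 of Theorem 4.1, $X_0-Y_0$ is a difference of two monomials. Thus $c$ is, up to a unit, a product of cyclotomic polynomials.

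The polynomial $I$ is bilinear in $u$ and $v$. Its coefficient matrix over $\mathbb Q(z)$ has rank two, because $X_0X_0^*-Y_0Y_0^*\ne0$. A non-trivial factorization over $\mathbb Q(z)$ would be a linear form in $u$ times a linear form in $v$, forcing rank one. By Gauss's lemma, $I$ is irreducible in $\mathbb Q[z^{\pm1}][u,v]$. It is not a multiple of a variable, so it remains prime in the full Laurent ring.

Suppose a binary polynomial $Z$ satisfies $ZZ^*=\tilde X\tilde X^*$. Then $I$ divides $Z$ or $Z^*$. After reflecting if necessary, we have $Z=c'I$ with $c'c'^*=cc^*$. Every cyclotomic polynomial is associated to its own reflection. Unique factorization therefore shows that $c'$ is associated to $c$. Since both $Z$ and $\tilde X$ are binary, $Z$ is a monomial times $\tilde X$.

The same argument applies to $\tilde Y$, with $v_j^{-1}$ in place of $v_j$.

**Step 3: return to one dimension.** The differences between exponent vectors of $\tilde X$, and those of $\tilde Y$, lie in

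$$
\mathcal B=\{(n,m)\in\mathbb Z\times\mathbb Z^{2r}:|n|\le2k_0,\ \|m\|_\infty\le1\}.
$$

Define the homomorphism

$$
\pi(n,m)=n+7k_0\sum_{i=1}^{2r}4^{i-1}m_i.
$$

For $|n|\le6k_0$ and $\|m\|_\infty\le3$, we have $|\pi(n,m)|<7k_0\,16^r\le N$. In this range, $\pi(n,m)=0$ forces $n=0$, and then $m_1=m_2=\dots=0$ in turn. Hence, for every $M\ge N$,

$$
\beta\in\mathcal B+\mathcal B+\mathcal B\ \text{ and }\ \pi(\beta)\equiv0\pmod M\quad\Longrightarrow\quad\beta=0. \tag{11}
$$

Apply $\pi$ to the supports of $\tilde X$ and $\tilde Y$, and translate each image into $\{0,\dots,N-1\}$. This gives binary signals $\boldsymbol x,\boldsymbol y$ of weight $k$. Their $Z$-transforms arise by substituting powers of $z$ for the new variables, so (10) gives the required uniform bound.

To prove part 1, let $\Lambda\subset\mathbb Z/M\mathbb Z$ be the support of a binary signal with the same magnitudes as $\boldsymbol x$. It has the same multiset of differences. Translate it so that $0\in\Lambda$. Each element of $\Lambda$ is then a difference, and so has a unique lift to $\mathcal B$ by (11).

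If two elements lift to $\beta_1,\beta_2$ and their difference lifts to $\beta_3$, then (11) gives $\beta_1-\beta_2=\beta_3$. The lifted set therefore has the same multiset of differences as the support of $\tilde X$. By Step 2, it is a translate of that support or of its reflection. Applying $\pi$ proves part 1 for $\boldsymbol x$, and the proof for $\boldsymbol y$ is identical.

To prove part 2, fix $t$ and a sign. Consider the pairs of exponent vectors $\alpha$ of $\tilde X$ and $\beta$ of $\tilde Y$ with $\pi(\alpha)\equiv t\pm\pi(\beta)\pmod M$. By (11), the vector $\alpha\mp\beta$ is the same for all these pairs.

For a shift, the $v$-part of $\alpha-\beta$ is a sum of two coordinate vectors, one of which is the $v$-part of $\alpha$. So $\alpha$ can involve at most two of the variables $v_j$. For a reflection, the same argument applies to the $u$-part of $\alpha+\beta$. Each of these variables occurs in $rk_0$ terms of $\tilde X$. The overlap is thus at most $2rk_0=2k/r$. ∎

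*Proof of Corollary 4.4.* By part 2 of Theorem 4.3, $\operatorname{dist}(\boldsymbol x,\boldsymbol y)^2\ge2k-4k/\log\log N$. The data vector $(|\mathcal F_M\boldsymbol x|+|\mathcal F_M\boldsymbol y|)/2$ is within the allowed noise of both signals. By the triangle inequality, its image under $\Phi$ is at distance at least $\operatorname{dist}(\boldsymbol x,\boldsymbol y)/2$ from one of them. ∎

## Appendix D. Proof of Proposition 5.1 and Corollary 5.2

*Proof of Proposition 5.1.* Put $\boldsymbol b=|\mathcal F_M\boldsymbol x|$ and $\nu=\|\boldsymbol\eta\|_2/\sqrt M$. Since $\|\boldsymbol b\|_2^2=Mk$, the Cauchy–Schwarz inequality bounds the error in each entry of the inverse transform by

$$
\frac1M\sum_\xi|2b_\xi\eta_\xi+\eta_\xi^2|\le2\sqrt k\,\nu+\nu^2\le\frac25+\frac1{25}<\frac12.
$$

The true entries are integers, so rounding recovers them. ∎

*Proof of Corollary 5.2.* As $10\log_{10}25<14$, the first condition implies $\|\boldsymbol\eta\|_2^2\le M/(25k)$, and Proposition 5.1 applies.

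For the converse, pad the signals of Theorem 4.1 to length $N$ and take the midpoint of their magnitude vectors. Relative to either signal, this data vector has $\|\boldsymbol\eta\|_2^2\le M(\log k)^{2C}/k$, so it meets the second condition. The two autocorrelations are different. ∎
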